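# Data-Fused MPC Beyond Practical Stability: When Small Measurement Noise Allows Exact Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Data-Fused Model Predictive Control (DFMPC) of a cascade in which an unknown linear subsystem, observed through noise bounded by $\epsilon$, drives a known linear subsystem whose state is measured exactly. Existing DFMPC guarantees are multi-step recursive feasibility and local practical stability, for references far inside the output constraints. We give a modified scheme that is feasible at every step and satisfies hard constraints for every bounded reference. It requires small $\epsilon$, initial feasibility, and a fixed margin between the target equilibria and the constraint boundary. We then determine when the residual tracking error can be removed, for noise that is arbitrary but independent of the controller's random probing. If the coupling matrix is injective, the error for a constant reference vanishes exponentially, almost surely. If the unknown subsystem is only detectable through the coupling, the error vanishes almost surely, at the root-mean-square rate $\min\{\epsilon,\epsilon^{1/2}k^{-1/4}\}$. Otherwise it is ultimately of order $\epsilon$. Near every plant in the last two classes, and for a suitable reference, we prove matching worst-case lower bounds on the time-averaged error of all controllers.

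**Index Terms.** Data-driven control, model predictive control, fundamental limits.

## I. Introduction

Data-driven Model Predictive Control (MPC) predicts the behavior of a plant from a recorded trajectory, using Willems' fundamental lemma [1]. When the outputs are noisy, the standard guarantee is practical stability: the error converges to a neighborhood of zero whose size depends on the noise bound [2]. Later work added output constraints [3], one-step implementations [4], terminal ingredients designed from noisy data [5], and tubes computed from noisy data [6]. All of these bounds retain a residual under persistent noise. So does the bound for adaptive MPC in [7], which covers nonlinear plants with soft state constraints and grows with the noise energy.

Hybrid schemes use a model for one part of the plant and data for the rest [8]. Gorbani, Elobaid, L'Erario, Mohamed and Pucci [9] proposed DFMPC for a flying robot, whose known momentum dynamics are driven by unknown turbines. They combined the hybrid predictor with artificial equilibria [10], [11]. Their Propositions 2–4 give multi-step recursive feasibility and local practical stability. The reference must lie inside the output constraints by a distance that grows with the optimal cost, and a cost-dominance inequality must hold.

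In this paper, we remove these two conditions and obtain stability from every feasible initial condition. Our main contribution is to determine when practical stability can be replaced by exact convergence. The answer depends only on the matrix $E_1$ through which the unknown subsystem $(A_2,B_2,C_2)$ drives the known one.

| Class | Condition | Residual error at time $k$ | Converse |
|---|---|---|---|
| I | $E_1$ injective | $O(\epsilon\lambda^k)$ almost surely, $\lambda<1$ | |
| II | $E_1$ not injective, $(E_1C_2,A_2)$ detectable | $O(\min\{\epsilon,\epsilon^{1/2}k^{-1/4}\})$ in root mean square | Optimal. Safe deterministic controllers cannot improve on order $\epsilon$. |
| III | $(E_1C_2,A_2)$ not detectable | $O(\epsilon)$ | Optimal, even if the plant is known. |

The plant may be multivariable and unstable. The upper bounds assume small noise, initial feasibility and a fixed margin for the equilibria. The first two also assume that the noise and the reference do not react to the controller's random numbers. Constraint satisfaction needs no such independence. The converses are worst-case statements for one suitable reference, made precise in Theorem 3.

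The controller differs from that of [9], and the converse for class II shows that no deterministic scheme could achieve this result. Its ingredients are known: output-feedback tubes [12], a state extracted from input–output windows [13], target correction as in offset-free MPC [14], random inputs for estimation under arbitrary noise [15], [16], and instrumental variables [17]. The exponent $1/4$ reflects the exploration trade-off behind square-root regret in stochastic linear-quadratic control [18], [19]. To our knowledge, the classification is new.

## II. Background and Setting

### A. Preliminaries and notation

We write $(a,b)$ or $\operatorname{col}(a,b)$ for vertical stacking, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. We set $\|v\|_W^2=v^\top Wv$ and $\sigma_{\min}(\Phi)=\lambda_{\min}(\Phi\Phi^\top)^{1/2}$. A sequence $\mathbf u$ is *persistently exciting of order $\ell$* if its Hankel matrix $H_\ell(\mathbf u)$ with $\ell$ block rows has full row rank.

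**Theorem 1 (Willems et al. [1]).** *Let $(\mathbf u,\mathbf y)$ be a noise-free trajectory of a controllable linear system of order $n_2$, with $\mathbf u$ persistently exciting of order $\ell+n_2$. Then the columns of $\operatorname{col}(H_\ell(\mathbf u),H_\ell(\mathbf y))$ span all its trajectories of length $\ell$.*

We also use a fact from [20]. Consider a strictly convex quadratic program (QP) with fixed Hessian and constraint matrices. Its minimizer is a continuous, piecewise affine function of the linear term and the right-hand sides, with finitely many pieces, on the convex set where the QP is feasible. It is therefore Lipschitz on that set.

### B. Modeling and Problem Statement

The plant is that of [9]:
$$
\begin{aligned}
\Sigma_1:&\quad x_1(k+1)=A_1x_1(k)+B_1u_1(k)+E_1y_2(k), & y_1&=C_1x_1,\\
\Sigma_2:&\quad x_2(k+1)=A_2x_2(k)+B_2u_2(k), & y_2&=C_2x_2 .
\end{aligned}\tag{1}
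$$
The dimensions of $x_i,u_i,y_i$ are $n_i,m_i,p_i$, with $n_2\ge1$, and $m=m_1+m_2$. Write $x=(x_1,x_2)$, $u=(u_1,u_2)$, $y=(y_1,y_2)$ and $w=(u,y)$. The constraint is $w(k)\in\mathcal Z=\mathcal U\times\mathcal Y$, a compact polytope. Let $\mathcal Z_d$ be the polytope of points whose closed ball of radius $d$ lies in $\mathcal Z$.

**Assumption 1.**

1. $\Sigma_1$ is known, $(A_1,B_1,C_1)$ is minimal, and $x_1$ is measured exactly.
2. $(A_2,B_2,C_2)$ is unknown and minimal, and $n_2$ is known.
3. An offline record of $\Sigma_2$ of length $N$ is given. Its input $\mathbf u_2^d$ is persistently exciting of order $2n_2+1$.
4. Offline and online, one measures $\tilde y_2=y_2+\delta$, where $\|\delta(k)\|_\infty\le\epsilon$ and $\epsilon>0$ is known.

These are the hypotheses of [9], with a lower order of excitation. The past window is $\xi(k)=(\mathbf u_{2,[k-n_2,k-1]},\mathbf y_{2,[k-n_2,k-1]})$. A tilde marks a quantity computed with $\tilde y_2$ in place of $y_2$. The window $\tilde\xi(0)$ is available at the start.

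Let $\mathcal M$ be the subspace of equilibrium pairs $w$ of (1). Fix $W\succ0$ and a margin $\mu>0$. For a reference $r=(u_{\rm ref},y_{\rm ref})$, the *optimal reachable equilibrium* is
$$
w^\star(r)=\arg\min\{\|w-r\|_W^2:\ w\in\mathcal M\cap\mathcal Z_\mu\}.\tag{2}
$$
It equals the minimizer over $\mathcal M\cap\mathcal Z$ used in [9] whenever that minimizer lies in $\mathcal Z_\mu$. The reference itself may be unreachable or lie outside $\mathcal Z$.

**Assumption 2.** There is a point $w^\circ\in\mathcal M\cap\operatorname{int}\mathcal Z_\mu$. The horizon satisfies $L\ge2\max\{n_1,n_2\}$. The references $r(k)$ and the initial condition $(x_1(0),\xi(0))$ have norm at most $R_0$, an arbitrary fixed number.

Below, $c>0$ and $\lambda\in(0,1)$ may change from line to line. They may depend on the plant, the noise-free offline experiment, the weights, $\mathcal Z$, $\mu$, $L$ and $R_0$, but on nothing else. "Small $\epsilon$" means $\epsilon\le\epsilon_0$, where $\epsilon_0\le1$ has the same dependence.

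We say that the signals are *exogenous* if the noise, the references and the initial condition are fixed before the controller draws its random numbers. The noise need not have zero mean or any other statistical structure.

**Problem 1.** Keep $w(k)\in\mathcal Z$ for all references and all admissible noise. While the reference is constant, drive $w(k)$ to $w^\star(r)$ whenever this is possible.

## III. Main Results

### A. The Proposed DFMPC Scheme

**Data model.** By observability, the windows of $\Sigma_2$ form a subspace $\mathcal X$ of dimension $n_\chi=n_2(m_2+1)$. Let the rows of $\Pi$ be $n_\chi$ leading left singular vectors of the offline Hankel matrix $\tilde\Xi=[\tilde\xi(n_2)\ \cdots\ \tilde\xi(N-1)]$. Define
$$
\chi=\Pi\xi,\quad \phi(k)=(\chi(k),u_2(k)),\quad \psi(k)=(\chi(k+1),y_2(k)),\quad z=(x_1,\chi),\quad\zeta=(z,u).
$$
A *model* is a matrix $\Theta=\begin{bmatrix}A_\chi&B_\chi\\ C_\chi&0\end{bmatrix}$. Fusing it with $\Sigma_1$ gives
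$$
A_\Theta=\begin{bmatrix}A_1&E_1C_\chi\\0&A_\chi\end{bmatrix},\qquad B_\Theta=\operatorname{diag}(B_1,B_\chi),\qquad C_\Theta=\operatorname{diag}(C_1,C_\chi).\tag{3}
$$
Set $F_\Theta=[A_\Theta\ B_\Theta]$ and $D_\Theta\zeta=(u,C_\Theta z)$. Let $J=[I\ 0]$, so that $Jz=x_1$.

**Lemma 1 (Exact realization).** *Under Assumptions 1–2, suppose $\Pi$ is injective on $\mathcal X$. There is a unique model $\Theta$ with $\psi=\Theta\phi$ along all trajectories. Thus $z(k+1)=F_\Theta\zeta(k)$ and $w=D_\Theta\zeta$. Moreover:*

1. *$(A_\chi,B_\chi)$ is reachable in $2n_2$ steps, and $(A_\Theta,B_\Theta)$ in $L$ steps.*
2. *$(C_\Theta,A_\Theta)$ is detectable.*
3. *$(J,A_\Theta)$ is detectable if and only if $(E_1C_2,A_2)$ is.*

*Proof.* The map $\Pi:\mathcal X\to\mathbb R^{n_\chi}$ is bijective, and $\xi(k)$ determines $x_2(k)$ linearly. This gives $\Theta$ and a matrix $X$ with $x_2=X\chi$, $XA_\chi=A_2X$ and $C_\chi=C_2X$.

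To reach a given window, steer $x_2$ to that window's initial state in $n_2$ steps and then apply its inputs. Once $u_2$ is chosen, $u_1$ can steer $x_1$ anywhere in $L\ge n_1$ steps. This proves 1).

If $x_2=0$ and the input is zero, the window vanishes after $n_2$ steps. Hence $A_\chi$ is nilpotent on $\ker X$, and $X$ maps eigenvectors of $A_\chi$ with nonzero eigenvalue to eigenvectors of $A_2$. Every eigenvector of $A_2$ with nonzero eigenvalue arises in this way, from the window of its free response. The Hautus test applied to (3) now gives 2) and 3). ∎

From now on $\Theta$ is the true model. Let $\tilde\Phi,\tilde\Psi$ have the offline columns $\tilde\phi(k),\tilde\psi(k)$ for $n_2\le k<N$. Let $\hat\Theta$ be $\tilde\Psi\tilde\Phi^\dagger$ with its lower right block set to zero. Its fused matrices are denoted $\hat A,\hat B,\hat C,\hat F,\hat D$. Put
$$
\nu=\frac{\epsilon\sqrt{N(n_2+1)p_2}}{\sigma_{\min}(\tilde\Phi)},\qquad \rho=\frac{\nu(1+\|\hat\Theta\|)}{1-\nu},\qquad \rho_1=(1+\|E_1\|)\rho .\tag{4}
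$$
Let $\mathcal B$ be the set of models $\Theta'$ with $\|\Theta'-\hat\Theta\|_F\le\rho$. On $\mathcal B$, we have $\|F_{\Theta'}-\hat F\|\le\rho_1$ and $\|D_{\Theta'}-\hat D\|\le\rho$.

**Proposition 1 (Prediction model error).** *Under Assumption 1, if $\nu<1$, then $\Pi$ is injective on $\mathcal X$ and $\Theta\in\mathcal B$. For small $\epsilon$, we have $\nu<1$ and $\rho\le c\epsilon$.*

*Proof.* Both $\tilde\Phi-\Phi$ and $\tilde\Psi-\Psi$ have Frobenius norm at most $\nu\sigma_{\min}(\tilde\Phi)$. Hence $\Phi$ has full row rank, which gives $\Pi\mathcal X=\mathbb R^{n_\chi}$. From
$$
\tilde\Psi\tilde\Phi^\dagger-\Theta=\big[(\tilde\Psi-\Psi)-\Theta(\tilde\Phi-\Phi)\big]\tilde\Phi^\dagger
$$
we get $\|\hat\Theta-\Theta\|_F\le\nu(1+\|\hat\Theta\|+\|\hat\Theta-\Theta\|_F)$. Thus $\Theta\in\mathcal B$.

By Theorem 1, the noise-free offline vectors $(\xi(k),u_2(k))$ span $\mathcal X\times\mathbb R^{m_2}$. In particular $\Xi$ has rank $n_\chi$, so $\|(I-\Pi^\top\Pi)\Xi\|\le2\|\tilde\Xi-\Xi\|\le c\epsilon$. As $\epsilon\to0$, the matrix $\Pi$ therefore approaches the compact set $\mathcal P$ of matrices whose rows are orthonormal bases of $\mathcal X$, uniformly in the noise. Near $\mathcal P$, the value $\sigma_{\min}(\Phi)$ is bounded below and $\Theta=\Theta(\Pi)$ is continuous. Hence $\nu,\rho\le c\epsilon$. ∎

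**Remark 1 (Uniform constants).** For small $\epsilon$, the ball $\mathcal B$ lies in an arbitrarily small compact neighborhood of $\{\Theta(\Pi):\Pi\in\mathcal P\}$. Reachability and detectability are open properties, so whichever of them hold in Lemma 1 hold throughout this neighborhood. Stabilizing Riccati gains depend continuously on the model. They are therefore uniformly bounded, and the powers of the associated Schur matrices are bounded by $c\lambda^i$. The last bound persists under perturbations of size $O(\epsilon)$.

**Feedback and tightening.** Use Riccati gains with identity weights to make $\hat A+\hat BK$ and $\hat A-G_o\hat C$ Schur. For an observer gain $G$, define
$$
\mathcal A=\begin{bmatrix}\hat A+\hat BK&G\\0&\hat A-G\end{bmatrix},\qquad M=\begin{bmatrix}I&I\\K&0\end{bmatrix},\qquad\gamma=\sum_{i\ge0}\|\mathcal A^i\|,
$$
and consider the test
$$
\gamma\rho_1\|M\|\le\tfrac12 .\tag{5}
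$$
If $(J,\hat A)$ is detectable, with Riccati gain $G_1$, and $G=G_1J$ passes (5), select this $G$. We call it the *noise-free observer*, because its correction uses only $x_1$. Otherwise select $G=\hat A$.

Let $R_{\mathcal Z}=\max_{w\in\mathcal Z}\|w\|$ and $\bar\epsilon=\epsilon\sqrt{\max\{n_2p_2,m_2\}}$. Compute
$$
\begin{aligned}
b&=R_{\mathcal Z}+\big(\|\tilde z(0)\|+\|[\hat B\ G_o]\|R_{\mathcal Z}\big)\textstyle\sum_{i\ge0}\|(\hat A-G_o\hat C)^i\|,\\
\bar e&=2\gamma\big[(1+\|\hat F\|+2\|G\|+\rho_1)\bar\epsilon+\rho_1b\big],\\
\tau&=(\|\hat D\|+\rho)(\|M\|\bar e+\bar\epsilon)+\rho b .
\end{aligned}\tag{6}
$$

**Optimal control problem.** Let $H=I+\hat D^\top\operatorname{diag}(R,Q)\hat D$ with $Q,R\succ0$. For a nominal state $\bar z$ and a target $t$, solve the following strictly convex QP in $\zeta_i=(z_i,u_i)$ and $\zeta^s=(z^s,u^s)$:
$$
\begin{aligned}
V(\bar z,t)=\min\ &\sum_{i=0}^{L-1}\|\zeta_i-\zeta^s\|_H^2+\|\zeta^s-t\|^2\\
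\text{s.t. }\ &z_0=\bar z,\quad z_{i+1}=\hat F\zeta_i,\quad \hat D\zeta_i\in\mathcal Z_\tau\quad(0\le i<L),\\
&z_L=z^s,\quad\zeta^s\in\mathcal S:=\{\zeta=(z,u):\ \hat F\zeta=z,\ \hat D\zeta\in\mathcal Z_{\mu/2}\}.
\end{aligned}\tag{7}
$$
Let $\bar\zeta(k)=(\bar z(k),\bar u(k))$ be the optimal $\zeta_0$ for $(\bar z(k),t(k))$. Starting from $\bar z(0)=\hat z(0)=\tilde z(0)$, apply
$$
\begin{aligned}
u(k)&=\bar u(k)+K(\hat z(k)-\bar z(k))+(0,\,a(k)s(k)),\\
\bar z(k+1)&=\hat F\bar\zeta(k),\\
\hat z(k+1)&=\hat A\hat z(k)+\hat Bu(k)+G(\tilde z(k)-\hat z(k)).
\end{aligned}\tag{8}
$$
The probing vectors $s(k)$ are independent and uniform on $[-1,1]^{m_2}$, and $0\le a(k)\le\epsilon$.

**Target.** For $\Theta'\in\mathcal B$, define
$$
\zeta^\star(\Theta',r)=\arg\min\{\|D_{\Theta'}\zeta-r\|_W^2:\ F_{\Theta'}\zeta=z,\ D_{\Theta'}\zeta\in\mathcal Z_\mu\},\tag{9}
$$
$$
t(\Theta',r)=\zeta^\star(\Theta',r)-M(I-\mathcal A)^{-1}\operatorname{col}\big(0,(F_{\Theta'}-\hat F)\zeta^\star(\Theta',r)\big).\tag{10}
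$$
The second term in (10) cancels the steady-state offset that (8) would produce on the plant $\Theta'$. We use $t(k)=t(\Theta(k),r(k))$, with an online estimate $\Theta(k)\in\mathcal B$. Learning therefore never changes the constraints of (7).

**Online estimate.** There are three cases. Ties between minimizers are broken by proximity to $\hat\Theta$.

1. *$E_1$ is injective.* For $k<N$, use $a(k)=\epsilon$ and $\Theta(k)=\hat\Theta$. At time $N$, recover the exact outputs
$$y_2(k)=E_1^\dagger\big(x_1(k+1)-A_1x_1(k)-B_1u_1(k)\big),\qquad 0\le k<N,$$
and build $\Phi,\Psi$ from them. Thereafter use $a(k)=0$, and let $\Theta(k)$ minimize $\|\Psi-\Theta'\Phi\|_F$ over $\mathcal B$.

2. *$E_1$ is not injective and the noise-free observer was selected.* Put
$$\alpha(T)=\min\{\epsilon,\epsilon^{1/2}T^{-1/4}\},\qquad h=2n_2,\qquad\Theta_0=\hat\Theta .$$
On the epoch $I_j=\{2^j-1,\dots,2^{j+1}-2\}$, $j\ge0$, use $a(k)=a_j:=\alpha(2^j)$ and $\Theta(k)=\Theta_j$. Let $I_j'$ be $I_j$ without its first $h$ instants, and let $\mathbf s(k)=(s(k),\dots,s(k-h))$. At the end of the epoch, form
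$$R_\phi=\sum_{k\in I_j'}\tilde\phi(k)\mathbf s(k)^\top,\qquad R_\psi=\sum_{k\in I_j'}\tilde\psi(k)\mathbf s(k)^\top,$$
and let $\Theta_{j+1}$ minimize $\|R_\psi-\Theta'R_\phi\|_F$ over $\mathcal B$.

3. *Otherwise*, use $a(k)=0$ and $\Theta(k)=\hat\Theta$ throughout.

The *frozen scheme* uses rule 3 for every plant. It is deterministic.

**Assumption 3.** Problem (7) is feasible at $k=0$.

### B. Recursive Feasibility

Define $e=(e_1,e_2)=(\hat z-\bar z,\ z-\hat z)$, $v=\tilde z-z$ and $\Delta=F_\Theta-\hat F$. Let $d(k)$ have the dimension of $\zeta$, with $a(k)s(k)$ in the position of $u_2$ and zeros elsewhere. Subtracting the equations in (8) from each other and from the plant equation gives
$$
\zeta=\bar\zeta+Me+d,\qquad e(k+1)=\mathcal Ae(k)+\operatorname{col}\big(\hat Fd+Gv,\ \Delta\zeta-Gv\big)(k).\tag{11}
$$
Here $\|d\|$, $\|v\|$ and $\|e(0)\|$ are at most $\bar\epsilon$. The additional hypotheses of the next result can be checked from the data.

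**Proposition 2 (Feasibility for all references).** *Let Assumptions 1–3 hold. Suppose that $\nu<1$, the gains exist, (5) holds and $\tau\le\mu/4$. Then, for all targets, all admissible noise and all probing values, (7) is feasible at every $k$. Moreover $\|\bar\zeta(k)\|\le b$, $\|e(k)\|\le\bar e$ and $w(k)\in\mathcal Z$.*

*Proof.* Shift a feasible plan by one step and append $\zeta^s$. The result is feasible because $\mathcal Z_{\mu/2}\subset\mathcal Z_\tau$, and the target does not enter the constraints.

The bound on $\bar\zeta$ follows from $\|\hat D\bar\zeta\|\le R_{\mathcal Z}$ and
$$\bar z(k+1)=(\hat A-G_o\hat C)\bar z(k)+[\hat B\ G_o]\hat D\bar\zeta(k).$$
If $\|e(i)\|\le\bar e$ for $i<k$, then (11), (5) and (6) give
$$
\|e(k)\|\le\gamma\bar\epsilon+\gamma\big[(\|\hat F\|+2\|G\|)\bar\epsilon+\rho_1(b+\|M\|\bar e+\bar\epsilon)\big]\le\bar e .
$$
Finally, $w-\hat D\bar\zeta=D_\Theta(Me+d)+(D_\Theta-\hat D)\bar\zeta$ has norm at most $\tau$, and $\hat D\bar\zeta\in\mathcal Z_\tau$. ∎

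The controller does not need to be told the class of the plant.

**Proposition 3 (Selection of the observer).** *Under Assumptions 1–2 and for small $\epsilon$, the additional hypotheses of Proposition 2 hold, with $b\le c$ and $\bar e,\tau\le c\epsilon$. The noise-free observer is selected exactly in classes I and II. The matrix $\mathcal A_\Theta=\mathcal A+\operatorname{col}(0,\Delta M)$ satisfies $\|\mathcal A_\Theta^i\|\le c\lambda^i$.*

*Proof.* In classes I and II, Lemma 1 and Remark 1 bound $G_1$ and the corresponding $\gamma$ uniformly. Since $\rho_1\le c\epsilon$, the noise-free observer passes (5).

For any observer, (5) makes $\mathcal A_\Theta$ Schur. Indeed, $\|(\sigma I-\mathcal A)^{-1}\|\le\gamma$ for $|\sigma|\ge1$, while $\|\Delta M\|\le1/(2\gamma)$. In class III, there is $q\ne0$ with $Jq=0$ and $A_\Theta q=\lambda_0q$, where $|\lambda_0|\ge1$. For $G=G_1J$ this gives $\mathcal A_\Theta(0,q)=\lambda_0(0,q)$, so (5) fails. The selected gain is then $G=\hat A$, for which $\gamma\le c$ and (5) holds.

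The remaining claims follow from (6), Proposition 1 and Remark 1. ∎

### C. Exponential Stability and Exact Tracking

Throughout this subsection, Assumptions 1–3 hold and $\epsilon$ is small. We write $z^t$ for the state part of $t$. The first lemma uses the usual argument of moving the artificial equilibrium toward the target [10], [11].

**Lemma 2 (Optimal cost properties).** *Let (7) be feasible at $\bar z$, let $t,t'\in\mathcal S$, and let $\zeta_0$ be optimal for $(\bar z,t)$. Then*
$$
\tfrac12\|\zeta_0-t\|^2\le V(\bar z,t)\le c\|\bar z-z^t\|^2,\qquad V(\hat F\zeta_0,t)\le\lambda^2V(\bar z,t),
$$
$$
\big|V(\bar z,t)^{1/2}-V(\bar z,t')^{1/2}\big|\le\|t-t'\| .
$$

*Proof.* The lower bound follows from $H\succeq I$. The last inequality holds because the square root of the cost of each plan is 1-Lipschitz in $t$.

By detectability and Remark 1, $\mathcal S$ is uniformly bounded. By $L$-step reachability and $\tau\le\mu/4$, there are constants $\ell_0,\kappa>0$ with the following property. If $\zeta^a\in\mathcal S$ and $\|\bar z-z^a\|\le2\ell_0$, then the minimum-norm input correction that steers $\bar z$ to $z^a$ is feasible, and its stage costs sum to at most $\kappa\|\bar z-z^a\|^2$.

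Since the inputs are bounded, every feasible plan costs at most $c(1+\|\bar z\|^2)$. Hence $V\le c\|\bar z-z^a\|^2$ whenever $\zeta^a\in\mathcal S$ and $\|\bar z-z^a\|\ge\ell_0$. Taking $\zeta^a=t$ in these two estimates proves the upper bound.

For the optimal $\zeta^s$, put $\ell=\|\bar z-z^s\|$ and $\ell'=\|\zeta^s-t\|$. We claim that $V\le c\ell^2$. This was just shown for $\ell\ge\ell_0$. Otherwise, use $\zeta^a=(1-\beta)\zeta^s+\beta t$ with
$$\beta=\min\{1/(2\kappa+1),\ \ell_0/(1+\operatorname{diam}\mathcal S)\}.$$
Since $\ell'^2\le V$,
$$
V\le\kappa(\ell+\beta\ell')^2+(1-\beta)^2\ell'^2\le2\kappa\ell^2+(1-\beta)V,
$$
which proves the claim. The shifted plan now gives $V(\hat F\zeta_0,t)\le V-\ell^2\le\lambda^2V$. ∎

**Lemma 3 (Target sensitivity).** *For $\Theta'\in\mathcal B$ and $\|r\|\le R_0$, problem (9) has a unique solution, of norm at most $c$. Moreover $t(\Theta',r)\in\mathcal S$ and*
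$$\|t(\Theta',r)-t(\Theta,r)\|\le c\|\Theta'-\Theta\|_F .$$

*Proof.* By reachability, the equilibria of $\Theta'$ form an $m$-dimensional subspace. By detectability, $D_{\Theta'}$ is injective on it. Let $P'$ be the orthogonal projector onto the orthogonal complement of its image. All ranks involved are constant. Hence $P'$, and the pseudoinverse that recovers an equilibrium $\zeta$ from $D_{\Theta'}\zeta$, are smooth in $\Theta'$. By Remark 1 they are uniformly Lipschitz on $\mathcal B$. For $\Theta'=\Theta$, the projector is the fixed projector $P$ onto $\mathcal M^\perp$.

Problem (9) thus minimizes $\|w-r\|_W^2$ over $w\in\mathcal Z_\mu$ with $P'w=0$. For small $\epsilon$, a ball of fixed radius $b_0$ around $(I-P')w^\circ$ lies in $\mathcal Z_\mu$. There is therefore a unique minimizer $w'$, and a multiplier $p\in\operatorname{range}P'$ with
$$
\big(2W(w'-r)+p\big)^\top(w-w')\ge0\qquad\text{for all }w\in\mathcal Z_\mu .
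$$
If $p\neq0$, choosing $w=(I-P')w^\circ-b_0p/\|p\|$ gives $\|p\|\le c$.

Write $p=Pp+(P'-P)p$. The same inequality shows that $w'$ solves the QP with reference $r-\frac12W^{-1}(P'-P)p$ and constraints $w\in\mathcal Z_\mu$, $Pw=(P-P')w'$. This is (2) with its linear term and right-hand side perturbed by $O(\|\Theta'-\Theta\|_F)$. By the fact from [20], $\|w'-w^\star(r)\|\le c\|\Theta'-\Theta\|_F$. The same bound follows for $\zeta^\star$, and then for $t$.

It remains to show that $t\in\mathcal S$. Suppose $e=\mathcal Ae+\operatorname{col}(0,(F_{\Theta'}-\hat F)\zeta)$ and $t=\zeta-Me$. Adding the two block rows gives $e_1+e_2=\hat FMe+(F_{\Theta'}-\hat F)\zeta$, and therefore
$$
\hat Ft-z^t=F_{\Theta'}\zeta-z .\tag{12}
$$
Thus (10) is an equilibrium of $\hat\Theta$. Since $\|\hat Dt-w'\|\le c\epsilon\le\mu/2$, it belongs to $\mathcal S$. ∎

**Lemma 4 (Estimation error).** *Let the signals be exogenous. In class I, almost surely $\Theta(k)=\Theta$ for all $k\ge N$. In class II, $\mathbb E\|\Theta_j-\Theta\|_F^2\le ca_j^2$ for all $j$.*

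*Proof.* *Class I.* For $k<N$, the input $u_2(k)$ is $\epsilon s(k)$ plus a function of earlier probing vectors. Hence $\mathbf u_{2,[0,N-1]}$ has a density. The polynomial $\det(H_{2n_2+1}H_{2n_2+1}^\top)$ in these inputs is nonzero at $\mathbf u_2^d$, so it is nonzero almost surely. By Theorem 1, $\Phi$ then has full row rank, and $\Theta$ is the unique minimizer.

*Class II.* For $2^j<2h$, the bound on $\Theta_{j+1}$ follows from $\operatorname{diam}\mathcal B\le c\epsilon$, as does the bound on $\Theta_0$. Otherwise put $T=|I_j'|\ge2^{j-1}$, and condition on the probing vectors before $I_j$. The nominal trajectory on $I_j$ is then deterministic. By (11) and Proposition 3,
$$
\tilde\phi(k)=f(k)+a_j\sum_{i=0}^{k-2^j+1}\Gamma_is(k-i),\qquad k\in I_j,
$$
where $f$ is deterministic and $\|\Gamma_i\|\le c\lambda^i$. Proposition 2, applied with zero probing on $I_j$, gives $\|f(k)\|\le c$.

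The matrix $\Gamma=[\Gamma_0\ \cdots\ \Gamma_h]$ has full row rank. To see this, start the linear loop at rest, with $\bar\zeta=0$, $v=0$ and unit probing amplitude. Then $u_2(k)$ is $s(k)$ plus a linear function of earlier probing vectors. Every sequence $u_2(0),\dots,u_2(h)$ can thus be produced by some real $s(0),\dots,s(h)$. By Lemma 1, so can every $\phi(h)=\Gamma\mathbf s(h)$. Remark 1 gives $\sigma_{\min}(\Gamma)\ge1/c$.

Next, we have
$$
\mathbb ER_\phi=\tfrac13a_jT\,\Gamma,\qquad \mathbb E\|R_\phi-\mathbb ER_\phi\|_F^2\le cT .\tag{13}
$$
The first identity follows from $\mathbb E\,s(k)s(k)^\top=I/3$. For the second, the part of each entry that involves $f$ is a sum of $T$ independent bounded terms. The remaining part is a combination of sums $\sum_ks_{l}(k-i)s_{l'}(k-i')$, with absolutely summable coefficients. For fixed $i,i',l,l'$, the terms of such a sum are pairwise uncorrelated. Either they are independent squares, or they have mean zero and some variable appears exactly once in the product of any two of them. Each sum has variance at most $T$, and Minkowski's inequality gives (13).

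The residual $\tilde\psi(k)-\Theta\tilde\phi(k)$ depends only on the noise. It is deterministic, with norm at most $c\epsilon$. Hence
$$\mathbb E\|R_\psi-\Theta R_\phi\|_F^2\le c\epsilon^2T .$$
Since $\Theta\in\mathcal B$, optimality gives $\|(\Theta_{j+1}-\Theta)R_\phi\|_F\le2\|R_\psi-\Theta R_\phi\|_F$. Consequently,
$$
\tfrac13a_jT\sigma_{\min}(\Gamma)\,\|\Theta_{j+1}-\Theta\|_F\le2\|R_\psi-\Theta R_\phi\|_F+2\rho\|R_\phi-\mathbb ER_\phi\|_F .
$$
Using $\rho\le c\epsilon$, we conclude that
$$
\mathbb E\|\Theta_{j+1}-\Theta\|_F^2\le c\min\{\epsilon^2,\ \epsilon^2/(a_j^22^j)\}\le ca_j^2\le ca_{j+1}^2 .\qquad∎
$$

We can now state the main result.

**Theorem 2 (Stability and exact tracking).** *Let Assumptions 1–3 hold and let $\epsilon$ be small.*

**(a)** *For all references, admissible noise and probing values, (7) is feasible and $w(k)\in\mathcal Z$ at every $k$.*

**(b)** *If $r(i)=r$ for $k_0\le i\le k$, and $\zeta^\star=(z^\star,u^\star)=\zeta^\star(\Theta,r)$, then*
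$$
\|z(k)-z^\star\|+\|w(k)-w^\star(r)\|\le c\lambda^{k-k_0}\big(\|z(k_0)-z^\star\|+\epsilon\big)+\omega(k),\tag{14}
$$
*where $0\le\omega(k)\le c\epsilon$ on every trajectory.*

**(c)** *In class I, with exogenous signals, almost surely $\omega(k)\le c\epsilon\lambda^k$ for all $k$.*

**(d)** *In class II, with exogenous signals, $\omega(k)\to0$ almost surely, and*
$$
\big(\mathbb E\,\omega(k)^2\big)^{1/2}\le c\min\{\epsilon,\ \epsilon^{1/2}(k+1)^{-1/4}\}.
$$

**(e)** *The frozen scheme satisfies (a) and (b). In classes I and II, and for all admissible noise, it also satisfies (14) with $\omega=0$ around an equilibrium $\zeta^\infty$ of the true plant. This equilibrium does not depend on the online noise, and $\|\zeta^\infty-\zeta^\star\|\le c\epsilon$.*

*Proof.* Part (a) follows from Propositions 2 and 3.

For (b), set $e^\star=(I-\mathcal A)^{-1}\operatorname{col}(0,\Delta\zeta^\star)$ and $t^\star=\zeta^\star-Me^\star=t(\Theta,r)$. Let $U_i=V(\bar z(i),t^\star)^{1/2}$. Lemma 2 gives
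$$
U_{i+1}\le\lambda U_i+2\|t(i)-t^\star\|,\qquad\|\bar\zeta(i)-t^\star\|\le\sqrt2\,U_i+3\|t(i)-t^\star\|.\tag{15}
$$
By Lemma 3, $\|t(i)-t^\star\|\le c\|\Theta(i)-\Theta\|_F$ for $k_0\le i\le k$. Subtracting the steady state from (11) gives
$$
\begin{aligned}
\zeta-\zeta^\star&=(\bar\zeta-t^\star)+M(e-e^\star)+d,\\
e(i+1)-e^\star&=\mathcal A_\Theta(e(i)-e^\star)+\operatorname{col}\big(\hat Fd+Gv,\ \Delta(\bar\zeta-t^\star+d)-Gv\big)(i).
\end{aligned}\tag{16}
$$
Both $e(k_0)$ and $e^\star$ are $O(\epsilon)$, so $U_{k_0}\le c(\|z(k_0)-z^\star\|+\epsilon)$. Also $w-w^\star(r)=D_\Theta(\zeta-\zeta^\star)$. Iterating the stable recursions (15) and (16), and enlarging $\lambda<1$, proves (14) with
$$
\omega(k)=c\sum_{i=0}^k\lambda^{k-i}\big(\|\Theta(i)-\Theta\|_F+a(i)+\|Gv(i)\|\big).\tag{17}
$$
Every term in the parentheses is $O(\epsilon)$.

In classes I and II, Proposition 3 gives $Gv=0$. In class I, the other two terms vanish almost surely for $i\ge N$, by Lemma 4. This proves (c).

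In class II, Lemma 4 and Minkowski's inequality give
$$
(\mathbb E\,\omega(k)^2)^{1/2}\le c\sum_{i=0}^k\lambda^{k-i}\alpha(i+1)\le c\,\alpha(k+1),
$$
because $\alpha(i+1)\le(k-i+1)^{1/4}\alpha(k+1)$. Moreover $\sum_ja_j^2<\infty$, so $\sum_j\|\Theta_j-\Theta\|_F^2<\infty$ almost surely. By (17), $\omega(k)\to0$ almost surely. This proves (d).

For (e), the proofs of (a) and (b) apply unchanged. Put
$$t^\infty=t(\hat\Theta,r),\qquad e^\infty=(I-\mathcal A_\Theta)^{-1}\operatorname{col}(0,\Delta t^\infty),\qquad\zeta^\infty=t^\infty+Me^\infty .$$
Then $e^\infty=\mathcal Ae^\infty+\operatorname{col}(0,\Delta\zeta^\infty)$. By (12), $\zeta^\infty$ is a true equilibrium. Since $e^\infty=O(\epsilon)$, Lemma 3 places it within $c\epsilon$ of $\zeta^\star$. Repeat (15) and (16) around $(t^\infty,e^\infty,\zeta^\infty)$. In classes I and II, the forcing terms $t(i)-t^\infty$, $d$ and $Gv$ all vanish. ∎

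**Remark 2 (Sensor faults).** In classes I and II, the samples $\tilde y_2(k)$ with $k\ge0$ can affect only $\Theta(k)$, which always lies in $\mathcal B$. Parts (a), (b) and (e) therefore remain true if these samples are corrupted arbitrarily.

### D. Optimality of the Guarantees

Fix a plant satisfying Assumption 1, and an equilibrium $w^\circ\in\operatorname{int}\mathcal Z_\mu$ with state $x^\circ$ and input $u^\circ$. Take a noise-free response of this plant to $\mathbf u_2^d$ as the offline record. A *scenario* consists of:

- a plant that differs from the given one only in $C_2$, by at most $\epsilon$, and explains the record with noise at most $\epsilon$;
- an initial condition $(x_1(0),\xi(0))$ within $\epsilon$ of its value at the given equilibrium;
- a fixed online noise sequence bounded by $\epsilon$.

A *controller* is any measurable causal function of the record, the reference, the measurements and an independent random seed. Errors are measured from the equilibrium $w^\star(r)$ of the plant in the scenario.

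**Theorem 3 (Lower bounds).** *For every such plant in class II or III, there are a constant reference $r$ and $c_0>0$ such that the following hold for small $\epsilon$.*

**(a)** *In class III, for every controller and every $T\ge1$, some scenario with the given plant has*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|w(k)-w^\star(r)\|^2\ge c_0\epsilon^2 .$$
*No controller both satisfies the constraints and achieves $w(k)\to w^\star(r)$ almost surely in all scenarios.*

**(b)** *In class II, for every controller and every $T\ge1$, some scenario has*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|w(k)-w^\star(r)\|^2\ge c_0\min\{\epsilon^2,\ \epsilon T^{-1/2}\}.$$

**(c)** *In class II, every deterministic controller that satisfies the constraints in all scenarios has $\limsup_k\|w(k)-w^\star(r)\|\ge c_0\epsilon$ in one of them.*

*Proof.* Throughout, $\kappa>0$ is a sufficiently small constant. We may draw the scenario at random, independently of the seed. A lower bound on the resulting average then holds for some fixed scenario.

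*Part (a).* Take $r=w^\circ$. There is a complex $q\ne0$ with $A_2q=\lambda_0q$, $|\lambda_0|\ge1$ and $E_1C_2q=0$. Observability gives $C_2q\ne0$. For independent uniform phases $\vartheta_j$, $j\ge0$, put
$$q_j(k)=\kappa\epsilon\operatorname{Re}\big(e^{\mathrm i\vartheta_j}\lambda_0^{k-j}q\big),\qquad k\ge-n_2 .$$
Each $q_j$ is a free motion of $\Sigma_2$ that has no effect on $\Sigma_1$.

If $|\lambda_0|=1$, add $q_0$ to the equilibrium history of $x_2$ and set $\bar q=q_0$. If $|\lambda_0|>1$, add $\sum_{j\ge0}q_j$ and set $\bar q(k)=\sum_{j\ge\max\{k,0\}}q_j(k)$. In both cases choose $\delta=-C_2\bar q$. For small $\kappa$, this is a scenario.

By induction, the measurements up to time $k$ depend only on the seed and on phases that do not appear in $\bar q(k)$. In the identity $y_2(k)=\tilde y_2(k)+C_2\bar q(k)$, the last term thus has mean zero and is independent of $\tilde y_2(k)$. Hence
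$$
\mathbb E\|w(k)-w^\circ\|^2\ge\mathbb E\|C_2\bar q(k)\|^2\ge\tfrac12\kappa^2\epsilon^2\|C_2q\|^2\qquad\text{for all }k\ge0 .
$$
This proves the bound. Almost sure convergence within $\mathcal Z$ in all scenarios would contradict it, by bounded convergence.

*Two plants for parts (b) and (c).* Parametrize the equilibria $(x,u)$ of (1) linearly by $\theta\in\mathbb R^m$. Then $w=Y\theta$ with $Y$ injective, and $w^\circ=Y\theta^\circ$.

Some equilibrium has $x_2\neq0$. Indeed, the equilibria of $\Sigma_2$ have dimension $m_2>\dim\ker B_2$, and each extends to (1) because $(A_1,B_1)$ is controllable. Choose a unit vector $f$ such that $f^\top x_2=l^\top\theta$ on equilibria, with $l\ne0$. Choose also a unit vector $g\in\ker E_1$.

Let plant $\eta$ have the output matrix $C_2+\eta gf^\top$, where $0\le\eta\le\kappa\epsilon$. It is minimal and explains the record. Since $E_1g=0$, all these plants have the same state equations and belong to class II. Their equilibrium maps are $Y_\eta=Y+\eta\bar gl^\top$, where $\bar g$ has $g$ in the position of $y_2$ and zeros elsewhere.

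We have $\bar g\notin\mathcal M$. Otherwise $A_2x_2=x_2$ and $C_2x_2=g$ for some $x_2$, contradicting the detectability of $(E_1C_2,A_2)$. Let $g_\perp\ne0$ be the component of $\bar g$ that is $W$-orthogonal to $\mathcal M$. For $r=w^\circ+\beta g_\perp$, the minimizer $\theta_\eta$ of $\|Y_\eta\theta-r\|_W$ satisfies
$$
\theta_\eta-\theta^\circ=\eta\,(Y_\eta^\top WY_\eta)^{-1}\big[\beta\|g_\perp\|_W^2\,l-(l^\top\theta^\circ)Y_\eta^\top W\bar g\big].
$$
Choose $\beta\in\{0,1\}$ so that the bracket is nonzero at $\eta=0$. For small $\eta$, the inequalities in (2) are inactive. The optimal equilibria therefore satisfy $w_0^\star=w^\circ$ and $\|w^\star_\eta-Y_\eta\theta^\circ\|\ge c_1\eta$, with $c_1>0$.

Start either plant at rest at $(x^\circ,u^\circ)$, and put $\operatorname{dev}(k)=\|(x(k)-x^\circ,u(k)-u^\circ)\|$. Plant $0$ is observable, so a stable output injection gives
$$
\operatorname{dev}(k)\le c\sum_{i=0}^k\lambda^{k-i}\|w(i)-w_0^\star\|\qquad\text{on plant }0.\tag{18}
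$$
The triangle inequality gives, for a constant $c_2>0$,
$$
\|w(k)-w_\eta^\star\|\ge c_1\eta-c_2\operatorname{dev}(k)\qquad\text{on plant }\eta .\tag{19}
$$
Set $c_3=c_1/(2c_2)$.

*Part (c).* Run the controller on plant $0$ without noise. The constraints and (18) give $\|x_2(k)\|\le c$. For $\eta=\kappa\epsilon$, the fixed sequence $\delta(k)=-\eta gf^\top x_2(k)$ is therefore admissible. With this noise, plant $\eta$ produces the same measurements, inputs and states. If $\limsup_k\operatorname{dev}(k)\ge c_3\eta$, the claim follows from (18). Otherwise it follows from (19).

*Part (b).* We use Le Cam's two-point method; see [21]. Take $\eta=\kappa\alpha(T)$. Let $\iota(k)$, $k\ge0$, be independent, with density
$$p(\sigma)=(2/\epsilon)\cos^2(\pi\sigma/\epsilon),\qquad|\sigma|\le\epsilon/2,$$
and let $\iota(k)=0$ for $k<0$. Use the noise $g\,\iota(k)$ on plant $0$ and $g\,(\iota(k)-\eta f^\top x_2^\circ)$ on plant $\eta$. Both are admissible.

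In both cases $\tilde y_2(k)=C_2x_2(k)+g\,o(k)$. Here $o(k)=\iota(k)$ on plant $0$, and $o(k)=\iota(k)+\varsigma(k)$ on plant $\eta$, where
$$\varsigma(k)=\eta f^\top(x_2(k)-x_2^\circ).$$
On both plants, the states and inputs are the same functions of the seed and the sequence $o$. The shift $\varsigma(k)$ depends only on the seed and $o(0),\dots,o(k-1)$. Let $\mathbb P_0,\mathbb P_\eta$ be the two laws of the seed and $o(0),\dots,o(T-1)$, and define
$$\Omega=\Big\{\sum_{k=0}^{T-1}\operatorname{dev}(k)^2\le c_3^2\eta^2T\Big\}.$$
On $\Omega$, we have $\sum_k\varsigma(k)^2\le c_3^2\eta^4T\le c_3^2\kappa^4\epsilon^2=:b_1$. Let $\mathbb P'$ be the law obtained by replacing $\varsigma(k)$ by zero whenever $\sum_{i\le k}\varsigma(i)^2>b_1$. Its density agrees with that of $\mathbb P_\eta$ on $\Omega$, so $\mathbb P'(\Omega)=\mathbb P_\eta(\Omega)$.

The function $\sqrt p$ is absolutely continuous on $\mathbb R$, with $\int|(\sqrt p)'|^2=\pi^2/\epsilon^2$. Hence
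$$\int\sqrt{p(\sigma)p(\sigma-\varsigma)}\,d\sigma\ge1-\kappa'\varsigma^2,\qquad\kappa'=\pi^2/(2\epsilon^2).$$
It follows that the Hellinger affinity of $\mathbb P_0$ and $\mathbb P'$ is at least $1-\kappa'b_1$, where $\kappa'b_1\le1$ for small $\kappa$. To verify this, fix the seed and use induction on the number of steps. The first shift $\varsigma$ is fixed, and the squares of the remaining shifts sum to at most $b_1-\varsigma^2$ on every path. The affinity is thus at least
$$(1-\kappa'\varsigma^2)\big(1-\kappa'(b_1-\varsigma^2)\big)\ge1-\kappa'b_1 .$$
The total variation distance is consequently at most $\sqrt{2\kappa'b_1}=\pi c_3\kappa^2\le1/2$. Hence $\mathbb P_0(\Omega^c)+\mathbb P_\eta(\Omega)\ge1/2$.

On $\Omega^c$, (18) and Young's convolution inequality show that the total squared error on plant $0$ is at least $\eta^2T/c$. On $\Omega$, (19) and Minkowski's inequality show that the total squared error on plant $\eta$ is at least $c_1^2\eta^2T/4$. One of these events has probability at least $1/4$ under its plant, which proves (b). ∎

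**Remark 3 (The bounds match).** Take $R_0$ large enough to contain $w^\circ$, $r$ and the scenarios' initial conditions. Theorem 2 then holds uniformly over the scenarios, for the following reasons.

- They share the record, and hence $\Pi$ and $\mathcal B$.
- Their measured initial states are within $O(\epsilon)$ of the state of a point of $\mathcal S$, by Lemma 3. The steering argument of Lemma 2 then gives Assumption 3.
- The only constant not obtained by continuity is the QP constant in Lemma 3. For the reference of Theorem 3, the inequalities in (9) are inactive throughout $\mathcal B$. The solution is then smooth in $\Theta'$, so this constant is uniform too.

Averaging the square of (14) shows that the minimax time-averaged squared error over these scenarios has exact order $\min\{\epsilon^2,\epsilon T^{-1/2}\}$ in class II, and $\epsilon^2$ in class III.

**Remark 4 (The margin is needed).** Parts (a) and (d) of Theorem 2 cannot both hold in general with $\mu=0$. Take $E_1=0$ and $y_2(k+1)=\theta u_2(k)$, with constraints $|u_2|\le2$, $|y_2|\le1$ and offline states and inputs in $[-2,2]$. For each fixed seed, admissible noise makes $\theta=1+\epsilon/2$ look like $\theta=1$ without noise. A controller that is safe for every seed and all noise must therefore keep $u_2\le(1+\epsilon/2)^{-1}$ on the latter plant. It cannot converge to $y_2=1$.

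## IV. Case Study: a Two-Jet Vehicle

The following analytical example is motivated by the application in [9]. All variables are deviations from hover, and $t_s>0$ is the sampling time. Altitude and vertical speed form $\Sigma_1$, with
$$
A_1=\begin{bmatrix}1&t_s\\0&1\end{bmatrix},\quad B_1=\begin{bmatrix}0\\t_s\end{bmatrix},\quad C_1=[1\ \ 0],\quad E_1=B_1[1\ \ 1].
$$
Here $u_1$ is an auxiliary force and $y_2$ contains the two thrusts. The jets have $A_2=\operatorname{diag}(\kappa_1,\kappa_2)$ and $B_2=C_2=I$, unknown to the controller. The kernel of $E_1$ is spanned by the differential thrust $(1,-1)$, which is an eigenvector of $A_2$ exactly when $\kappa_1=\kappa_2$. Under the hypotheses of Theorem 2, with exogenous signals, all three behaviors occur.

**Stable jets.** If $|\kappa_1|,|\kappa_2|<1$, the plant is in class II. The proposed scheme converges exactly, although the thrust sensors may be biased forever. No safe deterministic controller can guarantee this for all references.

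**Rate-commanded jets.** If $\kappa_1=\kappa_2=1$, the plant is in class III. A worst-case error of order $\epsilon$ is unavoidable.

**Measured roll.** Add a second double integrator for roll, with its own auxiliary input, driven by the thrust difference. Then $E_1=\operatorname{col}(B_1[1\ \ 1],B_1[1\ \ {-1}])$ is injective. Convergence is almost surely exponential for any $\kappa_1,\kappa_2$.

## V. Conclusion

For small noise and a fixed equilibrium margin, the proposed DFMPC scheme remains feasible and safe for all bounded references once it is initially feasible. Under exogenous noise, exact tracking of every optimal reachable equilibrium can be guaranteed if and only if the unknown subsystem is detectable through the known one. Convergence is exponential for injective coupling. In the remaining detectable case, the optimal worst-case rate is $\min\{\epsilon,\epsilon^{1/2}k^{-1/4}\}$. The analysis covers linear time-invariant plants without process disturbances, and the constants have not been optimized. Nonlinear dynamics, such as the turbines in [9], are left for future work.
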